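# A Sharp Learning Horizon for Constrained Control of the SIR Model with Unknown Treatment Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained treatment policy of Ding and Schellhorn (2021) requires the treatment rate to be known. We determine how much of its performance can be kept when the rates of $d$ treatments must be learned from a Gaussian trial of length $T_0$ and from the outcomes of all treatments during the epidemic. We assume known volatilities and no transmission noise. A policy is judged by the worst-case ratio of $\mathbb E[I(T)^{1-\gamma}]$, $\gamma<0$, to its minimum under known rates.

In the low infection regime with constant rates, there is a critical horizon $T=|\gamma|T_0$. Below it, an explicit constrained policy has ratio at most $(1-T/(|\gamma|T_0))^{-d(1-\gamma)/2}$, and this constant is asymptotically optimal. Above it, every adaptive policy loses an exponential factor, which we determine up to a polynomial in $T$. The exponential lower bound extends to the nonlinear SIR model when the initial infection is small and removal sufficiently exceeds transmission. For one unconstrained Ornstein-Uhlenbeck treatment with unknown long run value and $\sigma_x<0$, we find the minimax ratio exactly.

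## 1 Introduction

Ding and Schellhorn (2021), building on Gatto and Schellhorn (2021), compute the proportion of the infected that a risk-averse planner should treat. Their formula depends on the treatment rate, and their application replaces that rate by an estimate. We ask how well any policy can do when the rate has to be estimated. Transmission noise is absent throughout, and our first three results concern constant rates at low infection.

First, a trial of length $T_0$ suffices for horizons $T<|\gamma|T_0$. We give a constrained policy whose cost is within an explicit factor of the optimum at every value of the rates, and this factor is asymptotically the best possible. Second, beyond that horizon every policy has an exponentially large worst-case ratio, even though the planner keeps collecting data. We find the exact exponent and a policy attaining it. Third, inserting the trial estimate into the known-rate formula already fails beyond $|\gamma|T_0/(1-\gamma)$. The horizon of that procedure can thus be extended by the factor $1-\gamma$, and by no more. Finally, we solve an unconstrained Ornstein-Uhlenbeck version exactly, and we carry the lower bound to the nonlinear model under a condition on the removal rate.

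Several of our tools come from elsewhere. The criterion is the multiplicative regret of Gurevich et al. (2022). Bleuler et al. (2019) relate losses of power utility to Rényi divergence, which connects our problem to predictive density estimation. Lemma 6 adapts the Bayes calculation of Corcuera and Giummolè (1999) and the Gaussian minimax result of Maruyama and Ohnishi (2016). The latter treat Rényi orders in $(0,1)$, where no threshold occurs, and our constant continues their formula to the order $1-\gamma>1$. For investors with power utility, Kim and Omberg (1996) found explosions at finite horizons, and Bäuerle and Grether (2017) showed that long-term Bayesian policies follow extreme values of the drift. Our long-horizon policy replicates a payoff defined in hindsight, an idea of Ordentlich and Cover (1998). In their wealth maximization problem, ignorance costs only a polynomial factor. The main new points here are the uniform bound under constraints and the exact exponent beyond the threshold.

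Section 2 sets up the model. Sections 3 and 4 state the results for low and moderate infection. Section 5 evaluates them at the COVID-19 parameters, and Section 6 concludes. All proofs are in the appendices.

## 2 A Stochastic SIR Model with Unknown Treatment Rates

Let $S$ and $I$ be the susceptible and infected proportions, $\beta$ the transmission rate, and $\mu$ the removal rate without treatment. A share $\alpha_j(t)$ of the infected receives treatment $j\in\{1,\dots,d\}$, with $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. The dynamics are

$$dS=-\beta SI\,dt,\qquad dI=(\beta S-\mu-\alpha\cdot k)I\,dt+I\,\alpha^{\top}\sigma\,dB. \tag{1}$$

Here $B$ is a $d$-dimensional Brownian motion, $\sigma$ is a known invertible matrix, and the treatment advantages $k\in\mathbb R^d$ are unknown. For $d=1$ this is the constant-rate model of Ding and Schellhorn, with $\sigma_S=0$ and $k=\bar k_1+\mu_1-K_0-\mu_0$. We write

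$$m=|\gamma|,\qquad p=1-\gamma=1+m,\qquad n=T_0+T.$$

The planner minimizes $\mathbb E[I(T)^p]$.

Put $\theta=\sigma^{-1}k$, $Y(t)=\theta t-B(t)$ and $a=\sigma^\top\alpha$. Then $dI/I=(\beta S-\mu)dt-a\cdot dY$. The constraint says that $a$ lies in the simplex $\mathcal A$ whose vertices are $v_0=0$ and the rows $v_1,\dots,v_d$ of $\sigma$. Let $\Pi$ be the Euclidean projection onto $\mathcal A$.

A *trial of length* $T_0\ge0$ provides an observation $y_0\sim N(T_0\theta,T_0\,\mathrm{Id})$, independent of $B$. The planner then observes $y(t)=y_0+Y(t)$. A *policy* is an $\mathcal A$-valued process, progressively measurable with respect to $y$ and an independent random seed. Thus the outcomes of all treatments are monitored, and our lower bounds also apply to a planner who sees less.

Let $\mathbb P_\theta$ be the law of the observations, and let $\mathbb Q=\mathbb P_0$. Then

$$\frac{d\mathbb P_\theta}{d\mathbb Q}=\exp\Big(\theta\cdot y(T)-\frac n2|\theta|^2\Big). \tag{2}$$

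## 3 Results in the Low Infection Regime

In this regime $S$ is replaced by one. With $r=\beta-\mu$,

$$I(t)=I(0)e^{rt}Z(t),\qquad Z(t)=\exp\Big(-\int_0^ta\cdot dY-\frac12\int_0^t|a|^2du\Big).$$

### 3.1 Constant Treatment Rates

Define

$$\ell(\theta,a)=-p\,a\cdot\theta+\frac{pm}2|a|^2,\qquad \Lambda(\theta)=\min_{a\in\mathcal A}\ell(\theta,a).$$

The minimum is attained at $\Pi(\theta/m)$. The process $Z^p\exp(-\int\ell(\theta,a)dt)$ is a $\mathbb P_\theta$-martingale. Hence $\mathbb E_\theta Z(T)^p\ge e^{T\Lambda(\theta)}$, with equality for the constant policy $\Pi(\theta/m)$. For $d=1$ this is Theorem 2 of Ding and Schellhorn.

The *cost ratio* of a policy is therefore

$$R_\theta(a)=e^{-T\Lambda(\theta)}\,\mathbb E_\theta Z(T)^p=\mathbb E^{\mathbb Q}\big[Z(T)^pe^{\theta\cdot y(T)-F_T(\theta)}\big]\ge1, \tag{3}$$

where $F_t(\theta)=\frac12(T_0+t)|\theta|^2+t\Lambda(\theta)$. Observe that

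$$F_t(\theta)=\tfrac12D(t)|\theta|^2\quad\text{for }\theta\in m\mathcal A,\qquad D(t)=T_0-t/m. \tag{4}$$

The critical horizon is the time at which $D$ changes sign.

**Theorem 1.** *Let $T_0>0$ and $x=T/(mT_0)<1$. The policy*

$$a(t)=\Pi\Big(\frac{y(t)}{mT_0-t}\Big) \tag{5}$$

*satisfies $R_\theta(a)\le(1-x)^{-dp/2}$ for every $\theta\in\mathbb R^d$. Conversely, fix an open ball $\Theta\subset m\mathcal A$, and let $T_0\to\infty$ with $x$ fixed. Then*

$$\inf_a\sup_{\theta\in\Theta}R_\theta(a)\longrightarrow(1-x)^{-dp/2}.$$

*For $x=1$ the limit is infinite.*

The proof is in Appendix A. The denominator in (5) decreases with time, whereas the usual estimate of $\theta/m$ divides by $m(T_0+t)$. To see why, take $\theta\in m\mathcal A$ and weight each path by its cost under the optimal policy. The drift of $Y$ then changes from $\theta$ to $-\theta/m$. On the paths that determine the cost, a useful treatment looks harmful, and $y(t)$ is close to $D(t)\theta$.

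For longer horizons, let $\nu$ range over probability vectors on $\{0,\dots,d\}$, write $\bar v=\sum_j\nu_jv_j$, and set

$$\rho^2=\max_\nu\Big(\sum_j\nu_j|v_j|^2-|\bar v|^2\Big).$$

For one treatment, $\rho=|\sigma|/2$. With $\xi$ a standard Gaussian vector, define

$$\varphi(s)=\max_{0\le j\le d}\Big(v_j\cdot s+\frac{T-mT_0}2|v_j|^2\Big),\qquad \Phi(t,y)=\mathbb E\,e^{-\varphi(y+\sqrt{T-t}\,\xi)}.$$

**Theorem 2.** *Let $T>0$ and $T\ge mT_0\ge0$, and put*

$$\mathcal E=\frac{p\rho^2}{2}\cdot\frac{T\,(T-mT_0)}{T+T_0}.$$

*(i) Every policy satisfies $\sup_{\theta\in\mathbb R^d}R_\theta(a)\ge e^{\mathcal E}$.*

*(ii) The process $a(t)=-\nabla_y\log\Phi(t,y(t))$ takes values in $\mathcal A$, and*

$$\sup_{\theta\in\mathbb R^d}R_\theta(a)\le C(1+\rho^2T)^{d(p+1)/2}\,e^{\mathcal E},$$

*where $C$ depends only on $d$ and $\gamma$.*

*(iii) If $\theta_0\pm h\in m\mathcal A$, every policy satisfies*

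$$\max_\pm R_{\theta_0\pm h}(a)\ge\exp\Big(\frac{(T-mT_0)|h|^2}{2m}\Big).$$

The proof is in Appendix B. With one treatment and no trial, the worst-case inflation of the certainty equivalent $(\mathbb E I(T)^p)^{1/p}$ is at least $e^{\sigma^2T/8}$. This rate is exact and does not depend on risk aversion. By (iii), an exponential loss remains even if the treatment is known to be useful and only two nearby rates are possible.

We next examine the two natural ways of using the known-rate formula.

**Theorem 3.** *Fix $\theta$ in the interior of $m\mathcal A$ and $x\in(0,1)$. Let $T=xmT_0$ and $T_0\to\infty$.*

*(i) For the frozen estimate $a=\Pi(y_0/(mT_0))$, the ratio $R_\theta(a)$ tends to $(1-px)^{-d/2}$ if $px<1$. If $px>1$, then $\liminf T^{-1}\log R_\theta(a)>0$.*

*(ii) For the updated estimate $a(t)=\Pi\big(y(t)/(m(T_0+t))\big)$, we have $\liminf T^{-1}\log R_\theta(a)>0$ for every such $x$.*

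The proof is in Appendix C. When $px<1$, updating the estimate in the usual way is exponentially worse than ignoring the new data.

### 3.2 An Ornstein-Uhlenbeck Treatment Rate

Take $d=1$ and use the sign convention of Ding and Schellhorn:

$$\frac{dI}I=r\,dt+a\,dY,\qquad dY=X\,dt+dB,\qquad dX=\lambda(\theta-X)dt-\sigma_x\,dB.$$

The long run value $\theta=\bar X$ is unknown, while $X(0)$, $\lambda>0$ and $\sigma_x<0$ are known. The planner observes $Y$ and an independent $y_0\sim N(T_0\theta,T_0)$, but not $X$. Here $T_0>0$ is the precision of the trial estimate.

As in their treatment of this case, $a$ is unconstrained. To exclude doubling strategies, we require $Z=\exp(\int a\,dY-\frac12\int a^2dt)$ to be a true martingale when $Y$ is a Brownian motion independent of $y_0$. Again $R_\theta(a)$ is the cost divided by its minimum for known $\theta$.

Let $A_1,A_2$ vanish at zero and solve

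$$\begin{aligned}A_1'&=\sigma_x^2A_1^2-2\lambda A_1-\tfrac pm(1-\sigma_xA_1)^2,\\ A_2'&=\lambda A_1-\big(\lambda-\sigma_x^2A_1-\tfrac pm\sigma_x(1-\sigma_xA_1)\big)A_2.\end{aligned}\tag{6}$$

These are the equations of Ding and Schellhorn with $\bar X=1$. Put $\bar\chi=\lambda/(\lambda-\sigma_x)$ and $\chi(t)=\bar\chi(1-e^{-(\lambda-\sigma_x)t})$, and define

$$b(t)=\frac{(1-\sigma_xA_1(T-t))\chi(t)-\sigma_xA_2(T-t)}\gamma,\qquad \widetilde T=m^2\int_0^Tb(t)^2dt.$$

**Theorem 4.** *In this unconstrained model, for every $T>0$,*

$$\inf_a\sup_{\theta\in\mathbb R}R_\theta(a)=\begin{cases}\big(1-\widetilde T/(mT_0)\big)^{-p/2},&\widetilde T<mT_0,\\ \infty,&\widetilde T\ge mT_0.\end{cases}$$

*Moreover, $\widetilde T/T\to m\bar\chi^4/(p-\bar\chi^2)$ as $T\to\infty$.*

The proof, in Appendix D, gives a minimax policy explicitly.

## 4 Results in the Moderate Infection Regime

We return to the nonlinear system (1), with constrained policies, $I(0)=\varepsilon\in(0,1)$ and $S(0)=1-\varepsilon$. As in Section 4.2 of Ding and Schellhorn, the cost is $\mathbb E_\theta I(T)^p$, without stopping. Let $R^{\rm SIR}_\theta(a)$ be this cost divided by its infimum for known $\theta$.

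**Theorem 5.** *Suppose that $\bar\sigma^2:=\max_j|v_j|^2<\mu-\beta$, and put*

$$K=\frac{p\beta(\mu-\bar\sigma^2)}{\mu-\beta-\bar\sigma^2}.$$

*If $T\ge mT_0$, every policy satisfies*

$$\sup_{\theta\in\mathbb R^d}R_\theta^{\rm SIR}(a)\ge\exp(\mathcal E-K\varepsilon T).$$

*For every horizon, every policy and every $\theta\in m\mathcal A$, we also have $R^{\rm SIR}_\theta(a)\le e^{K\varepsilon T}R_\theta(a)$.*

The proof is in Appendix E. For fixed $T_0$ and fixed $\varepsilon<p\rho^2/(2K)$, the loss is still exponential in $T$.

## 5 Application to COVID-19

Ding and Schellhorn use $\beta=0.025$, $\mu=0.3134$, $\sigma=0.4418$ and $\varepsilon=0.01$. For illustration, we take the week as the time unit and set $T_0=21$, the length of their data window. Theorems 1–3 give the following critical horizons, in weeks.

| $\gamma$ | Frozen estimate, $mT_0/p$ | Best possible, $mT_0$ |
|---|---|---|
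| $-1$ | 10.5 | 21 |
| $-2$ | 14 | 42 |
| $-5$ | 17.5 | 105 |

With no trial and $T=52$, every policy inflates the low infection certainty equivalent by a factor of at least $3.5$ at some treatment rate. The hypothesis of Theorem 5 holds, since $0.196<0.288$. With no trial, the correction $K\varepsilon T$ is about $1.3\%$ of $\mathcal E$.

## 6 Conclusion

At low infection with constant rates, the known-rate optimum can be matched within a constant factor up to any fixed fraction of the horizon $|\gamma|T_0$. Beyond that horizon, no adaptive policy avoids an exponential loss. We have not determined the exact polynomial factor at or above the threshold. Learning under transmission noise, and learning under constraints in the Ornstein-Uhlenbeck model, are not covered by our results.

## Appendix A Proof of Theorem 1

**The upper bound.** The function $\Lambda$ is concave, and its gradient $\nabla\Lambda(z)=-p\Pi(z/m)$ is $(p/m)$-Lipschitz. Hence $F_t$ is strongly convex with modulus $D=D(t)>0$. Define

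$$w(t,y)=\max_z\,(z\cdot y-F_t(z)),$$

and let $z=z(t,y)$ be the maximizer. Then $\nabla w=z$ and $\partial_tw=-|z|^2/2-\Lambda(z)$. Since $z$ is $(1/D)$-Lipschitz in $y$, we have $\Delta w\le d/D$ almost everywhere.

Put $a=\Pi(z/m)$. The equation $y=\nabla F_t(z)$ reads

$$y=(mT_0-t)a+(T_0+t)(z-ma).$$

The vector $z-ma$ is an outer normal to $\mathcal A$ at $a$. Thus $a=\Pi(y/(mT_0-t))$, which is policy (5).

Fix $\theta$, and evaluate these functions at $(t,y(t))$. Set

$$h=z-\theta,\qquad H=w-\theta\cdot y+F_t(\theta),\qquad\delta=\ell(\theta,a)-\Lambda(\theta)=\Lambda(z)+pa\cdot h-\Lambda(\theta).$$

Strong convexity of $F_t$ and the Lipschitz bound on $\nabla\Lambda$ give

$$H\ge\frac D2|h|^2,\qquad\delta\le\frac p{2m}|h|^2. \tag{7}$$

The generalized second derivatives of $w$ in $y$ are bounded, so the Itô–Krylov formula applies (Krylov, 1980, Section 2.10). Under $\mathbb P_\theta$, with $M=Z^pe^{-t\Lambda(\theta)}$,

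$$dH=\Big(pa\cdot h-\delta-\frac{|h|^2}2+\frac{\Delta w}2\Big)dt-h\cdot dB,\qquad\frac{dM}M=\delta\,dt+pa\cdot dB.$$

Define the deterministic functions

$$q=\frac{D(t)}{D(T)},\qquad u=pq-m,\qquad\kappa=1-\frac1u,\qquad g=\frac d2\log\frac{q^p}u.$$

They satisfy $0\le\kappa<1$, $\kappa(T)=g(T)=0$, and

$$\kappa'=-\frac{(1-\kappa)(p/m-\kappa)}D\le0,\qquad g'=-\frac{\kappa d}{2D}.$$

The relative drift of $Me^{\kappa H+g}$ is

$$(1-\kappa)\delta-\frac{\kappa(1-\kappa)}2|h|^2+\kappa'H+\frac\kappa2\Delta w+g'.$$

By (7), the first three terms have a nonpositive sum. So do the last two. Hence $Me^{\kappa H+g}$ is a nonnegative local supermartingale. Since $H(0)=|y_0-T_0\theta|^2/(2T_0)$, Fatou's lemma gives

$$R_\theta(a)=\mathbb E_\theta M(T)\le e^{g(0)}(1-\kappa(0))^{-d/2}=q(0)^{dp/2}=(1-x)^{-dp/2}.$$

**The lower bound.** We use the following lemma.

**Lemma 6.** *Let $y_0\sim N(0,T_0\mathrm{Id})$ and $s-y_0\sim N(0,T\,\mathrm{Id})$ be independent, and let $D=T_0-T/m$. Let $\pi\neq0$ be a finite measure for which $W(s)=\int e^{\theta\cdot s-D|\theta|^2/2}\pi(d\theta)$ is finite. Put*

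$$G(y_0)=\mathbb E[W(s)^{-1/m}\mid y_0]^{-m},\qquad\mathcal B(\pi)=\mathbb E\,G(y_0).$$

*If $Z\ge0$ and $\mathbb E[Z\mid y_0]=1$, then $\mathbb E[Z^pW(s)]\ge\mathcal B(\pi)$. Translating $\pi$ does not change $\mathcal B(\pi)$. For $\pi=N(0,\eta^{-1}\mathrm{Id})$ with $\eta>\max(0,-D)$,*

$$\mathcal B(\pi)=\Big(\frac{T_0+\eta}{D+\eta}\Big)^{dp/2}.$$

*Proof.* The first claim follows from Hölder's inequality:

$$1=\mathbb E[Z\mid y_0]\le\mathbb E[Z^pW\mid y_0]^{1/p}\,\mathbb E[W^{-1/m}\mid y_0]^{m/p}.$$

Translation by $\theta_0$ replaces $W(s)$ by $e^{\theta_0\cdot s-D|\theta_0|^2/2}W(s-D\theta_0)$. A Gaussian shift and the identity $D+T/m=T_0$ show that $G(y_0)$ becomes $e^{\theta_0\cdot y_0-T_0|\theta_0|^2/2}G(y_0-T_0\theta_0)$. This has the same mean as $G(y_0)$.

In the Gaussian case, put $P=D+\eta$. Then $W(s)=(\eta/P)^{d/2}e^{|s|^2/(2P)}$. Since $mP+T=m(T_0+\eta)$,

$$G(y_0)=\Big(\frac\eta P\Big)^{d/2}\Big(\frac{T_0+\eta}P\Big)^{dm/2}\exp\frac{|y_0|^2}{2(T_0+\eta)}.$$

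The exponential has mean $((T_0+\eta)/\eta)^{d/2}$. ∎

By (3), (4) and the lemma, $\sup_\Theta R_\theta(a)\ge\mathcal B(\pi)$ for every $\pi$ on $\Theta$ with mass at most one. Translate $\Theta$ to the origin and multiply $\theta$ by $\sqrt{T_0}$. This replaces $(T_0,T)$ by $(1,mx)$, and it replaces $\Theta$ by a ball that increases to $\mathbb R^d$.

Let $\pi$ be the restriction of $N(0,\eta^{-1}\mathrm{Id})$ to this ball. As $T_0$ increases, $W$ increases to its value for the full Gaussian. For $T_0\ge1$, the function $W^{-1/m}$ is dominated by its value at $T_0=1$, which is at most $Ce^{C|s|}$. Dominated convergence inside $G$, followed by monotone convergence, yields

$$\liminf_{T_0\to\infty}\,\inf_a\sup_\Theta R_\theta(a)\ge\Big(\frac{1+\eta}{1-x+\eta}\Big)^{dp/2}.$$

Letting $\eta\downarrow0$ proves the claims for $x\le1$. ∎

## Appendix B Proof of Theorem 2

Write $L=T-mT_0\ge0$ and $c=pTL/n$, so that $\mathcal E=c\rho^2/2$. Completing the square gives

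$$F_T(\theta)=\min_{a\in\mathcal A}\Big(\frac n2\Big|\theta-\frac{pT}na\Big|^2-\frac c2|a|^2\Big), \tag{8}$$

with the minimum attained at $\Pi(\theta/m)$.

**Parts (i) and (iii).** For any policy, (3) shows that $\log R_\theta(a)+F_T(\theta)$ is the logarithm of a Laplace transform, so it is convex in $\theta$. Let $\bar\theta=\sum_j\nu_j\theta_j$ be a convex combination. Since $R_{\bar\theta}\ge1$,

$$\sum_j\nu_j\log R_{\theta_j}(a)\ge F_T(\bar\theta)-\sum_j\nu_jF_T(\theta_j). \tag{9}$$

Equal weights on $\theta_0\pm h$, together with (4), prove (iii).

For (i), let $\nu$ attain $\rho^2$, and choose

$$\theta_j=m\bar v+\frac{pT}n(v_j-\bar v),\qquad\bar\theta=m\bar v. \tag{10}$$

At $\bar\theta$, the minimizer in (8) is $\bar v$. At $\theta_j$, bound (8) from above by taking $a=v_j$. The first squared terms are all equal, so

$$F_T(\bar\theta)-\sum_j\nu_jF_T(\theta_j)\ge\frac c2\Big(\sum_j\nu_j|v_j|^2-|\bar v|^2\Big)=\mathcal E. \tag{11}$$

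**Part (ii): the policy.** Almost everywhere, $\nabla\varphi$ is one of the $v_j$. Thus $-\nabla\log\Phi$ is an average of vertices and lies in $\mathcal A$. Since $\Phi$ solves the backward heat equation, $d\Phi(t,y(t))=-\Phi\,a\cdot dY$. With $s=y(T)$, we obtain

$$Z(T)=e^{-\varphi(s)}/\Phi(0,y_0). \tag{12}$$

Below, $C$ denotes constants depending only on $d$ and $\gamma$.

**The denominator in (12).** Equal weights on two vertices show that $\mathcal A$ has diameter at most $2\rho$. As $0\in\mathcal A$, the function

$$\psi(y)=\max_\nu\Big(\bar v\cdot y+\frac L2\sum_j\nu_j|v_j|^2-\frac T2|\bar v|^2\Big)$$

is $2\rho$-Lipschitz.

Let $s_*$ minimize $\varphi(s)+|s-y|^2/(2T)$. The first-order condition gives $(y-s_*)/T=\bar v$ for some $\nu$ supported on the indices attaining $\varphi(s_*)$. The minimum therefore equals the expression in the definition of $\psi(y)$ at this $\nu$. Since $\max_j(v_j-\bar v)\cdot h\le2\rho|h|$,

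$$\varphi(s_*+h)+\frac{|s_*+h-y|^2}{2T}\le\psi(y)+2\rho|h|+\frac{|h|^2}{2T}.$$

Integrating over $h$ gives

$$\Phi(0,y)\ge e^{-\psi(y)}\,\mathbb Ee^{-2\rho\sqrt T|\xi|}\ge C^{-1}(1+\rho^2T)^{-d/2}e^{-\psi(y)}. \tag{13}$$

For the last step, restrict to $|\xi|\le(1+\rho^2T)^{-1/2}$.

**Averaging over the trial.** Under $\mathbb Q$ we can write $y_0=T_0s/n+\sqrt{TT_0/n}\,\xi$, with $\xi$ independent of $s$. For every $\nu$,

$$\bar v\cdot s\le\varphi(s)-\frac L2\sum_j\nu_j|v_j|^2,\qquad p\sqrt{\frac{TT_0}n}\,\bar v\cdot\xi-\frac{|\xi|^2}2\le\frac{p^2TT_0}{2n}|\bar v|^2.$$

Using $pT-p^2TT_0/n=c$, we deduce that for all $\xi$,

$$p\psi(y_0)-\frac{|\xi|^2}2\le J(s):=\frac{pT_0}n\varphi(s)+\mathcal E. \tag{14}$$

By (14) at $\xi=0$ and the Lipschitz bound, $p\psi(y_0)\le J(s)+2p\rho\sqrt T|\xi|$. Hence the left side of (14) is at most $J(s)-|\xi|^2/4$ when $|\xi|\ge8p\rho\sqrt T$. Integrating inside and outside this ball gives

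$$\mathbb E^{\mathbb Q}[e^{p\psi(y_0)}\mid s]\le C(1+\rho^2T)^{d/2}e^{J(s)}.$$

Together with (3), (12) and (13), this yields

$$R_\theta(a)\le C(1+\rho^2T)^{d(p+1)/2}e^{\mathcal E}\;\mathbb E^{\mathbb Q}\exp\Big(\theta\cdot s-F_T(\theta)-\frac{pT}n\varphi(s)\Big).$$

Let $a_*=\Pi(\theta/m)$. A convex function on $\mathcal A$ is maximal at a vertex, so $\varphi(s)\ge a_*\cdot s+L|a_*|^2/2$. Since $s\sim N(0,n\,\mathrm{Id})$, the last expectation is at most

$$\exp\Big(\frac n2\Big|\theta-\frac{pT}na_*\Big|^2-\frac c2|a_*|^2-F_T(\theta)\Big),$$

which equals one by (8). ∎

## Appendix C Proof of Theorem 3

**Part (i).** Let $h=y_0/T_0-\theta\sim N(0,\mathrm{Id}/T_0)$. Conditioning on $y_0$ gives $R_\theta=\mathbb E_\theta e^{T\delta}$, where $\delta=\ell(\theta,a)-\Lambda(\theta)$. As in (7),

$$T\delta\le pxT_0|h|^2/2.$$

Equality holds for $|h|\le\eta$, where $\eta>0$ is the distance from $\theta$ to the boundary of $m\mathcal A$. For $px<1$, the resulting upper and lower bounds both tend to $(1-px)^{-d/2}$. For $px>1$, the region $\eta/2\le|h|\le\eta$ contributes at least a positive constant times $T_0^{d/2}e^{(px-1)T_0\eta^2/8}$.

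**A change of measure.** Let $\theta\in m\mathcal A$, put $a_*=\theta/m$, and let $Z_*$ be the process $Z$ for this constant policy. Write $\bar{\mathbb E}$ for expectation when $y_0\sim N(T_0\theta,T_0\mathrm{Id})$ and $Y$ is an independent Brownian motion. Since $\Lambda(\theta)=-p|\theta|^2/(2m)$, every nonnegative functional $\Psi$ of the observations satisfies

$$e^{-T\Lambda(\theta)}\,\mathbb E_\theta\Psi=\bar{\mathbb E}[\Psi Z_*(T)^{-m}]. \tag{15}$$

Define $\mathbb E^a\Psi=\bar{\mathbb E}[Z(T)\Psi]$. Under this measure, $B^a=Y+\int a\,dt$ is a Brownian motion independent of $y_0$.

**Part (ii).** By (15) and Jensen's inequality,

$$\log R_\theta\ge m\,\mathbb E^a\log\frac{Z(T)}{Z_*(T)}=\frac{mT}2\zeta^2,\qquad\zeta^2:=\frac1T\,\mathbb E^a\int_0^T|a-a_*|^2dt.$$

It remains to bound $\zeta$ away from zero. The difference

$$y(t)-(mT_0-t)a_*=(y_0-T_0\theta)+B^a(t)-\int_0^t(a-a_*)du$$

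has $L^2$ norm at most $\sqrt{dn}+T\zeta$. The point

$$\hat a(t)=\frac{mT_0-t}{m(T_0+t)}\,a_*$$

lies between $0$ and $a_*$, hence in $\mathcal A$. Since $\Pi$ is 1-Lipschitz, $\|a(t)-\hat a(t)\|_{L^2}\le x\zeta+o(1)$, uniformly in $t$.

On the other hand, $|\hat a(t)-a_*|\ge pt|a_*|/(mn)$. The triangle inequality in mean square over time and paths gives

$$(1+x)\zeta\ge\frac{pT|a_*|}{\sqrt3\,mn}-o(1).$$

Here $T/n$ is a positive constant, and $a_*\ne0$ because $\theta$ is an interior point. ∎

## Appendix D Proof of Theorem 4

**The known-rate solution.** The right side of the first equation in (6) is negative at $0$ and positive at $1/\sigma_x$. Thus $A_1$ decreases within $(1/\sigma_x,0]$, and both solutions are global.

Given the path $Y$, the state $X=X^\theta$ solves

$$dX=(\lambda\theta-(\lambda-\sigma_x)X)dt-\sigma_x\,dY,$$

so $X^\theta=X^0+\theta\chi$. Let $\Gamma(t,X)=A_1(T-t)X^2/2+\theta A_2(T-t)X+A_3(T-t)$. By (6), we can choose $A_3$ with $A_3(0)=0$ so that

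$$\Gamma_t+\lambda(\theta-X)\Gamma_X+\frac{\sigma_x^2}2(\Gamma_{XX}+\Gamma_X^2)=\frac p{2m}(X-\sigma_x\Gamma_X)^2. \tag{16}$$

The policy of Gatto and Schellhorn is $a_\theta=-(X^\theta-\sigma_x\Gamma_X)/m=a_0+\theta b$. Let $Z_\theta$ be its process $Z$, and let $L_\theta=\exp(\int X^\theta dY-\frac12\int(X^\theta)^2dt)$.

In this appendix, $\mathbb Q$ makes $Y$ a Brownian motion independent of $y_0\sim N(0,T_0)$. Both $a_\theta$ and $X^\theta$ grow at most linearly in the running maximum of $|Y|$. By Beneš's criterion (Karatzas and Shreve, 1991, Corollary 3.5.16), $Z_\theta$ and $L_\theta$ are $\mathbb Q$-martingales. In particular, $L_\theta$ is the likelihood of $Y$.

Apply Itô's formula to $m\log Z_\theta+\log L_\theta+\Gamma$. Its noise coefficient is $ma_\theta+X-\sigma_x\Gamma_X=0$. By (16), its drift is $\frac12(ma_\theta+X)^2-\frac12\sigma_x^2\Gamma_X^2=0$. Hence

$$L_\theta(T)=e^{\Gamma(0,X(0))}Z_\theta(T)^{-m}.$$

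Hölder's inequality gives $\mathbb E^{\mathbb Q}[Z(T)^pZ_\theta(T)^{-m}\mid y_0]\ge1$, with equality for $Z=Z_\theta$. So $a_\theta$ is optimal, and

$$R_\theta(a)=\mathbb E^{\mathbb Q}\big[Z(T)^pZ_\theta(T)^{-m}e^{\theta y_0-T_0\theta^2/2}\big].$$

**Reduction to Lemma 6.** Let $d\mathbb Q'=Z_0(T)\,d\mathbb Q$. Under $\mathbb Q'$, the process $\widetilde Y=Y-\int a_0\,dt$ is a Brownian motion independent of $y_0$, and

$$Z_\theta/Z_0=\exp\Big(\theta\int b\,d\widetilde Y-\frac{\theta^2}2\int b^2dt\Big).$$

Put

$$\tilde y(t)=y_0-m\int_0^tb\,d\widetilde Y,\qquad\widetilde D(t)=T_0-m\int_0^tb^2du,\qquad N=Z/Z_0.$$

Write $s=\tilde y(T)$ and $D=\widetilde D(T)=T_0-\widetilde T/m$. Then $s-y_0\sim N(0,\widetilde T)$, where $\widetilde T>0$ because $b(T)\neq0$. Moreover,

$$R_\theta(a)=\mathbb E^{\mathbb Q'}\big[N(T)^pe^{\theta s-D\theta^2/2}\big],\qquad\mathbb E^{\mathbb Q'}[N(T)\mid y_0]=1. \tag{17}$$

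Lemma 6 with $\eta\downarrow\max(0,-D)$ proves the lower bound in both cases.

**A minimax policy.** Suppose $D>0$, and take $a=a_0+b\,\tilde y/\widetilde D$. Itô's formula gives

$$N(t)=\Big(\frac{T_0}{\widetilde D(t)}\Big)^{1/2}\exp\Big(\frac{y_0^2}{2mT_0}-\frac{\tilde y(t)^2}{2m\widetilde D(t)}\Big).$$

Given $y_0$, this is a bounded $\mathbb Q'$-martingale, so the policy is admissible. Completing squares in (17), we find for every $\theta$ that

$$R_\theta(a)=\Big(\frac{T_0}D\Big)^{p/2}\iint\exp\Big(-\frac{D(y_0-T_0s/D)^2}{2T_0\widetilde T}-\frac{(s-D\theta)^2}{2D}\Big)\frac{dy_0\,ds}{2\pi\sqrt{T_0\widetilde T}}=\Big(\frac{T_0}D\Big)^{p/2}.$$

**The long horizon limit.** Put $l=-\lambda/\sigma_x$, so that $\bar\chi=l/(l+1)$. By (6), $1-\sigma_xA_1$ tends to the positive root $\omega$ of

$$\omega^2/m+2(l+1)\omega=2l+1.$$

The damping coefficient in the equation for $A_2$ is at least $\lambda$. Hence $\sigma_xA_2\to l(1-\omega)/(l+1+\omega/m)$. It follows that $b$ is bounded uniformly in $T$, and that

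$$\gamma b(t)\to\frac{\bar\chi\,l}{l+1+\omega/m}\qquad\text{as }t\to\infty\text{ and }T-t\to\infty.$$

Finally, $(l+1+\omega/m)^2=(p(l+1)^2-l^2)/m$. Thus $m^2b^2\to m\bar\chi^4/(p-\bar\chi^2)$, and averaging over $[0,T]$ completes the proof. ∎

## Appendix E Proof of Theorem 5

The solution of (1) satisfies

$$I(t)=\varepsilon e^{rt}Z(t)U(t),\qquad U(t)=\exp\Big(-\beta\int_0^t(1-S)du\Big)\le1.$$

Given $Z$, the pair $(S,U)$ solves an ordinary differential equation that does not involve $\theta$. Let $V(\theta)=\inf_a\mathbb E_\theta[(ZU)(T)^p]$. We claim that

$$V(\theta)\le e^{T\Lambda(\theta)}\ \text{ for all }\theta,\qquad V(\theta)\ge e^{T\Lambda(\theta)-K\varepsilon T}\ \text{ for }\theta\in m\mathcal A. \tag{18}$$

The first bound follows from $U\le1$. For the second, (15) and the inequalities of Hölder and Jensen give

$$e^{-T\Lambda(\theta)}\,\mathbb E_\theta[(ZU)(T)^p]\ge\big(\mathbb E^aU(T)\big)^p\ge\exp\Big(-p\beta\int_0^T\mathbb E^a[1-S(t)]\,dt\Big).$$

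Now $1-S(t)\le\varepsilon+\beta\varepsilon\int_0^te^{ru}Z(u)du$, and $\mathbb E^aZ(u)=\bar{\mathbb E}Z(u)^2\le e^{\bar\sigma^2u}$. Therefore

$$\mathbb E^a[1-S(t)]\le\varepsilon\Big(1+\frac\beta{\mu-\beta-\bar\sigma^2}\Big)=\frac{K\varepsilon}{p\beta}.$$

This proves (18). Together with $U\le1$, it gives the last assertion of the theorem.

By (2), the function $\log\mathbb E_\theta[(ZU)(T)^p]+n|\theta|^2/2$ is convex in $\theta$ for every policy. Apply this at the points (10), whose mean $\bar\theta$ lies in $m\mathcal A$. Using (18) and (11),

$$\sum_j\nu_j\log R^{\rm SIR}_{\theta_j}(a)\ge F_T(\bar\theta)-\sum_j\nu_jF_T(\theta_j)-K\varepsilon T\ge\mathcal E-K\varepsilon T.\qquad∎$$
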